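\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{restated}{Theorem~\ref{thm:main} (restated)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\RIF}{\mathrm{RIF}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}

\title{Rescaled Influence Functions as Fixed Points:\\ A Short Proof of Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why should the effect of deleting $k$ training samples be close to the sum of their individual effects?
Rubinstein and Hopkins give an answer for Newton-step estimates.
If the samples are pairwise incoherent, then the sum of the single-sample Newton steps, called the \emph{rescaled influence function} (RIF) estimate, tracks the joint Newton step even in high dimension.
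Their proof combines a second-order expansion of the inverse Hessian with an operator-norm lemma proved using four-index tensors.
We prove their theorem by subtracting two fixed-point equations and applying the triangle inequality, with no expansion and no lemma.
The argument covers Hessians of any rank and fractional weights.
It also doubles the admissible range of $k$ and lowers the constant, and for sets of samples it gives a bound that can hold with equality.
\end{abstract}

\section{Introduction}

A \emph{data attribution} method predicts, without retraining, how a model responds to the deletion of part of its training set.
One Newton step (NS) on the remaining loss often gives a good prediction \cite{Pre81,KATL19}, but it requires a new linear solve for every deleted set.
An additive method scores each sample once and then sums the scores.
This raises a basic question:

\begin{quote}
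\begin{center}
\emph{\textbf{Additivity of Newton Steps:} When is the step for deleting a set of samples close to the sum of the steps for deleting each one alone?}
\end{center}
\end{quote}

Rubinstein and Hopkins \cite{RH25} call the single-sample steps \emph{rescaled influence functions} (RIF).
Their main theorem bounds the error of summing them by $k^2$ times a measure of the interaction between distinct samples, where $k$ is the number of deletions.
The bound has no explicit dependence on the dimension, and it allows a single sample to supply a constant fraction of the curvature in some direction.

The only earlier proof we know of is the one in \cite{RH25}.
It expands the inverse of the modified Hessian, estimates the first-order and higher-order terms separately, and controls the latter with a lemma on sums of positive semidefinite matrices.

Our proof follows a single number $M$: the largest distance between the joint step and the step for one sample, measured with that sample's own Hessian.
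Subtracting the equations that define the steps shows that $M$ controls the error, and also that $M$ satisfies a linear inequality with $M$ on both sides.
Solving this inequality proves the theorem.

\paragraph{Organization}
Section~\ref{sec:defs} defines the two estimates and Section~\ref{sec:theory} states the results.
Sections~\ref{sec:related} and~\ref{sec:discussion} cover earlier work and compare the proofs.
Appendix~\ref{app:main} contains the entire proof of the main theorem.
Appendix~\ref{app:sharp} treats sharpness and is not needed for it.

\subsection{Newton Steps, Rescaled Influence Functions, and Fixed Points}
\label{sec:defs}

Let $\ell_1,\dots,\ell_n:\R^d\to\R$ be twice-differentiable losses whose sum is minimized at $\hat\theta$. Write
\[
g_i=\nabla\ell_i(\hat\theta),\qquad H_i=\nabla^2\ell_i(\hat\theta),\qquad H=\sum_{i=1}^n H_i .
\]
As in \cite{RH25}, $H$ is taken to be positive definite.
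A vector $w\in[0,1]^n$ records how much of each sample is deleted, leaving the loss $\sum_i(1-w_i)\ell_i$.
Deleting a set $T$ corresponds to $w=\one_T$.

\paragraph{Newton Steps}
The NS estimate accounts for the curvature of all deleted samples at once:
\[
\hat\theta_{\NS,w}=\hat\theta+s,\qquad s=\Big(H-\sum_j w_jH_j\Big)^{-1}\sum_j w_jg_j .
\]

\paragraph{Rescaled Influence Functions}
The RIF estimate applies the same formula to one coordinate of $w$ at a time:
\[
\hat\theta_{\RIF,w}=\hat\theta+\sum_i r_i,\qquad r_i=(H-w_iH_i)^{-1}w_ig_i .
\]
These are the weighted estimates defined in \cite[Appendix~A]{RH25}.

\paragraph{Fixed Points}
Associate with sample $i$ the affine map $x\mapsto w_iH^{-1}(g_i+H_ix)$, whose value at $0$ is the classical influence-function estimate for that sample.
Then $r_i$ is the fixed point of the $i$-th map, and $s$ is the fixed point of the sum of the maps.
We are therefore comparing a sum of fixed points with the fixed point of a sum.

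\section{Theoretical Results}
\label{sec:theory}

Fix a differentiable evaluation function $f:\R^d\to\R$, such as a test loss.
We use exactly the four assumptions of \cite{RH25}, with positive parameters $C_\ell,C_R,\delta,\varepsilon,\eta$.
The first two concern one sample at a time.

\begin{assumption}[Convexity]\label{a:psd}
$H_i\succeq0$ for every $i$.
\end{assumption}

\begin{assumption}[No Dominant Sample]\label{a:self}
Every $i$ satisfies
\[
\|H^{-1/2}g_i\|_2\le C_\ell,\qquad \|H^{-1/2}H_iH^{-1/2}\|_{\op}\le 1-1/C_R .
\]
\end{assumption}

The other two limit how a sample interacts with the other samples and with $f$.

\begin{assumption}[Pairwise Incoherence]\label{a:cross}
Every pair $i\ne j$ satisfies
\[
\|H_i^{1/2}H^{-1}g_j\|_2\le\varepsilon,\qquad \|H_i^{1/2}H^{-1}H_j^{1/2}\|_{\op}\le\delta .
\]
\end{assumption}

\begin{assumption}[Incoherence with the Evaluation Gradient]\label{a:eval}
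Every $i$ satisfies
\[
\|H_i^{1/2}H^{-1}\nabla f(\hat\theta)\|_2\le\eta .
\]
\end{assumption}

\begin{theorem}[Accuracy of RIF]\label{thm:main}
Suppose Assumptions~\ref{a:psd}--\ref{a:eval} hold, $w\in[0,1]^n$, and $\|w\|_1\le k<1/(\delta C_R)$.
Then both estimates are well defined, and
\[
\big|\langle\nabla f(\hat\theta),\hat\theta_{\NS,w}-\hat\theta_{\RIF,w}\rangle\big|
\le\frac{C_R}{1-k\delta C_R}\;k^2\eta\,(\varepsilon+C_RC_\ell\delta).
\]
\end{theorem}

For $k\le1/(2\delta C_R)$ the leading fraction is at most $2C_R$.
This implies the main theorem of Rubinstein and Hopkins \cite[Theorem~3.1]{RH25}, which asserts the bound $k^2\eta(1+2C_R)(\varepsilon+C_RC_\ell\delta)$ in that range.
The proof is in Appendix~\ref{app:main}.

\paragraph{Interpreting Theorem~\ref{thm:main} and Its Sharpness}
In the inequality for $M$, a sample's own curvature contributes at most $(1-1/C_R)M$, and the other deleted samples together contribute at most $k\delta M$ plus a term free of $M$.
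The leading fraction is the reciprocal of the remaining margin, $1/C_R-k\delta$.
When a set of size $k$ is deleted, each member interacts with only $k-1$ others.
Keeping track of this gives a sharp bound.

\begin{proposition}[Sharp Bound for Sets]\label{prop:sharp}
Suppose Assumptions~\ref{a:psd}--\ref{a:eval} hold, and let $\gamma=\max_i\|H_i^{1/2}H^{-1}g_i\|_2$, which is at most $C_\ell$.
If $w=\one_T$ with $|T|=k\ge2$ and $(k-1)\delta C_R<1$, then
\[
\big|\langle\nabla f(\hat\theta),\hat\theta_{\NS,w}-\hat\theta_{\RIF,w}\rangle\big|
\le\frac{C_R}{1-(k-1)\delta C_R}\;k(k-1)\,\eta\,(\varepsilon+C_R\gamma\delta).
\]
For all such $k,\delta,C_R$ with $\delta\le1-1/C_R$, some problem with quadratic losses attains equality.
\end{proposition}

The same examples show that the number $2$ in the factor $2C_R$ above cannot be lowered (Appendix~\ref{app:sharp}).

\section{Related Work}
\label{sec:related}

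Influence functions come from robust statistics \cite{Ham74}, and Koh and Liang \cite{KL17} brought them into wide use in machine learning.
Giordano et al.\ \cite{GSL19} and Koh et al.\ \cite{KATL19} bound their error for groups of samples.
The one-step approximation to a deletion goes back to Pregibon \cite{Pre81}.

The closest work is \cite{RH25}, to which the assumptions and the form of Theorem~\ref{thm:main} are due.
Its division into first-order and higher-order terms has a precursor in the same authors' work on auditing least squares \cite{RH24}.
Their later paper \cite{RH26} bounds the distance from NS to retraining.
It also bounds the distance from RIF to NS for logistic regression with Gaussian features, a probabilistic statement different from the deterministic one considered here.

For least squares, Huang et al.\ \cite{HBS24} and Hu et al.\ \cite{HHZM24} trace the failure of additivity to the off-diagonal entries of the hat matrix.
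Hu et al.\ observe that summing leave-one-out effects amounts to replacing a $k\times k$ matrix in the exact deletion formula by its diagonal.
They also compute the effect of deleting identical copies of a sample, which corresponds to the case $\delta=1-1/C_R$ of our extremal example.

Bounding the solution of a linear system by examining its largest component is the classical method of diagonal dominance.
See Feingold and Varga \cite{FV62} for block matrices and Varah \cite{Var75} for bounds on the inverse.
We borrow this idea, although we invoke no result from these papers.
Our contribution is the choice of unknowns and seminorms for which it proves Theorem~\ref{thm:main} directly.

\section{Discussion and Conclusion}
\label{sec:discussion}

\paragraph{Comparison with the Original Proof}
The proof in \cite[Appendix~A]{RH25} applies the resolvent identity three times.
It estimates a first-order term, and then bounds the remainder by a product of three norms.
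The middle norm is that of the normalized inverse Hessian after deletion.
It requires a separate lemma, proved by encoding matrix products as four-index tensors, bounding high powers, and passing to a limit.
A block Gershgorin theorem could replace that lemma, but the expansion and the separate estimates would remain.

Our proof needs none of these steps because the error is a sum of terms linear in the differences $s-r_i$, and the assumptions bound exactly how these differences act on one another.
A single inequality then accounts for interactions of every order.

\paragraph{A Factor of $k$}
In the arXiv text of \cite{RH25}, the three norms just mentioned are bounded by $k\eta$, $2C_R$ and $k(\varepsilon+C_RC_\ell\delta)$, but the closing summary retains only one of the two factors of $k$.
Taken literally, those estimates give $1+2kC_R$ in place of $1+2C_R$.
The slip can be repaired within that argument.
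With $B_j=H_j^{1/2}H^{-1/2}$ we have $\sum_jw_jB_j^\top B_j\preceq I$, so Cauchy--Schwarz gives $\|\sum_jw_jB_j^\top z_j\|_2\le\sqrt k\,\max_j\|z_j\|_2$ for any vectors $z_j$.
This replaces $k$ by $\sqrt k$ in both outer norms.
Our proof needs no such step.

\paragraph{Limitations}
Like the original theorem, Theorem~\ref{thm:main} compares RIF with NS rather than with retraining, and it concerns the linearized change in $f$.
Proposition~\ref{prop:sharp} shows sharpness in the worst case, where all interactions have the same sign.
Cancellation can make the error much smaller.

\paragraph{Conclusion}
The accuracy of RIF is a consequence of diagonal dominance.
RIF treats each sample's effect on itself exactly, and incoherence makes the remaining effects small enough for the triangle inequality to control them.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{restated}
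Suppose Assumptions~\ref{a:psd}--\ref{a:eval} hold, $w\in[0,1]^n$, and $\|w\|_1\le k<1/(\delta C_R)$.
Then $s$ and the $r_i$ are well defined, and
\[
\Big|\Big\langle\nabla f(\hat\theta),\,s-\sum_i r_i\Big\rangle\Big|
\le\frac{C_R}{1-k\delta C_R}\;k^2\eta\,(\varepsilon+C_RC_\ell\delta).
\]
\end{restated}

\begin{proof}
Put $u_i=H^{-1}g_i$ and $P_i=H^{-1}H_i$, and define the seminorms $|x|_i=\|H_i^{1/2}x\|_2$.
For all $x\in\R^d$ and $j\ne i$, Assumptions~\ref{a:self}, \ref{a:cross} and~\ref{a:eval} give, respectively,
\begin{gather}
|u_i|_i\le C_\ell,\qquad |P_ix|_i\le(1-1/C_R)\,|x|_i, \label{eq:self}\\
|u_j|_i\le\varepsilon,\qquad |P_jx|_i\le\delta\,|x|_j, \label{eq:cross}\\
|\langle\nabla f(\hat\theta),P_ix\rangle|\le\eta\,|x|_i. \label{eq:eval}
\end{gather}
Indeed, \eqref{eq:cross} and \eqref{eq:eval} follow on writing $P_j=H^{-1}H_j^{1/2}H_j^{1/2}$.
For \eqref{eq:self}, the matrix $B=H_i^{1/2}H^{-1/2}$ has $\|B\|_{\op}^2=\|B^\top B\|_{\op}\le1-1/C_R$, while $H_i^{1/2}u_i=BH^{-1/2}g_i$ and $H_i^{1/2}P_i=BB^\top H_i^{1/2}$.

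\medskip\noindent\textbf{Existence of the Steps.}
Each $r_i$ exists because $H-w_iH_i\succeq H/C_R$.
If $(H-\sum_jw_jH_j)x=0$, then $x=\sum_jw_jP_jx$, so \eqref{eq:self} and \eqref{eq:cross} give $\max_i|x|_i\le(1-1/C_R+k\delta)\max_i|x|_i$.
The coefficient is less than $1$, so every $H_i^{1/2}x$ vanishes, and hence $x=0$.
Thus $s$ exists too.

\medskip\noindent\textbf{Subtracting the Fixed-Point Equations.}
The definitions of $s$ and $r_i$ rearrange to
\begin{equation}\label{eq:fixed}
s=\sum_jw_j(u_j+P_js),\qquad r_i=w_i(u_i+P_ir_i).
\end{equation}
Subtracting one of the $r_i$ from $s$, or all of them, gives
\begin{align}
s-r_i&=w_iP_i(s-r_i)+\sum_{j\ne i}w_j(u_j+P_js), \label{eq:one}\\
s-\sum_ir_i&=\sum_iw_iP_i(s-r_i). \label{eq:all}
\end{align}

\medskip\noindent\textbf{Bounding the Largest Difference.}
Let $M=\max_i|s-r_i|_i$.
By \eqref{eq:fixed} and \eqref{eq:self}, every $j$ satisfies $|r_j|_j\le C_\ell+(1-1/C_R)|r_j|_j$.
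Hence $|r_j|_j\le C_RC_\ell$, and so $|s|_j\le C_RC_\ell+M$.
Now take the $i$-th seminorm of \eqref{eq:one} at an index $i$ attaining $M$.
By \eqref{eq:self} and \eqref{eq:cross},
\[
M\le(1-1/C_R)M+k\big(\varepsilon+\delta(C_RC_\ell+M)\big),
\qquad\text{so}\qquad
M\le\frac{C_R\,k\,(\varepsilon+C_RC_\ell\delta)}{1-k\delta C_R}.
\]
Finally, \eqref{eq:all} and \eqref{eq:eval} give $|\langle\nabla f(\hat\theta),s-\sum_ir_i\rangle|\le k\eta M$, which proves the claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
\textbf{The Upper Bound.}
Run the proof in Appendix~\ref{app:main} with all sums and maxima restricted to $T$.
The sums over $j\ne i$ now have total weight $k-1$, both in the existence argument and in \eqref{eq:one}.
The sum in \eqref{eq:all} still has weight $k$.
The constant $C_\ell$ entered only as an upper bound on $|u_i|_i$, so it can be replaced by $\gamma=\max_i|u_i|_i\le C_\ell$.

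\medskip\noindent\textbf{An Example with Equality.}
Let $d=k$ and $h=1-1/C_R$, and set $K=(h-\delta)I+\delta\one\one^\top$.
Since $0<\delta\le h$, this matrix is positive semidefinite.
Its largest eigenvalue is $\lambda=h+(k-1)\delta<1$, with eigenvector $\one$.
The columns $a_1,\dots,a_k$ of $K^{1/2}$ satisfy
\[
\|a_i\|_2^2=h,\qquad \langle a_i,a_j\rangle=\delta\quad(i\ne j),\qquad
\sum_ia_ia_i^\top=K,\qquad \sum_ia_i=\sqrt\lambda\,\one .
\]
Take losses $\ell_i(\theta)=\langle g_i,\theta\rangle+\frac12\theta^\top H_i\theta$.
For $i\in T=\{1,\dots,k\}$, let $g_i=a_i$ and $H_i=a_ia_i^\top$.
Add $m$ further samples, each with $g_i=-\sqrt\lambda\,\one/m$ and $H_i=(I-K)/m$.
Then all the losses are convex, $H=I$, and $\hat\theta=0$.
Let $f(\theta)=\langle\one,\theta\rangle/\sqrt\lambda$, so that $\langle\nabla f,a_i\rangle=1$.

For $i\in T$ we have $|x|_i=|\langle a_i,x\rangle|$.
Every norm in Assumptions~\ref{a:self}--\ref{a:eval}, or in the definition of $\gamma$, that involves an added sample tends to $0$ as $m\to\infty$.
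For large $m$, the assumptions therefore hold with the given $C_R$ and $\delta$, and with
\[
\varepsilon=\delta,\qquad \eta=1,\qquad C_\ell=\sqrt h,\qquad \gamma=h .
\]
Here $s=\sqrt\lambda\,\one/(1-\lambda)$ and $r_i=a_i/(1-h)$ for $i\in T$, so
\[
\Big\langle\nabla f,\,s-\sum_{i\in T}r_i\Big\rangle
=\frac{k}{1-\lambda}-\frac{k}{1-h}
=\frac{k(k-1)\,C_R^2\,\delta}{1-(k-1)\delta C_R}.
\]
This equals the stated bound, because $\varepsilon+C_R\gamma\delta=C_R\delta$.
\end{proof}

In particular, take $C_R\ge2$ and $\delta=1/(2kC_R)$ in this example.
The ratio of the error to $2C_Rk^2\eta(\varepsilon+C_RC_\ell\delta)$ is then
\[
\frac{k-1}{k+1}\cdot\frac{1}{1-h+\sqrt h},
\]
which tends to $1$ as $k,C_R\to\infty$.
So the factor $2C_R$ cannot be replaced by $cC_R$ for any constant $c<2$.

\end{document}
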